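# On the limits of conservative partition bounds for a class of two-stage stochastic programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Conservative partition methods replace the expected recourse cost by an upper bound computed cell by cell. Gamboa, Valladão and Street use two such bounds on rectangular partitions: a distributionally robust bound on all $2^d$ vertices of a cell, and a heuristic on the $d+1$ vertices of a circumscribed simplex. We determine how far these bounds can be improved when the uncertainty is uniform on the $d$-dimensional unit cube and the recourse function is convex with slopes in $[0,1]$. We measure the worst-case error per coordinate, allow the $n$ cells to be fitted to the instance, and write $h=n^{-1/d}$. Both bounds have error of order $\min\{h,dh^2\}$, so the exponential-size bound gains only a constant factor. With cells of any shape and $m$ freely placed scenarios per cell, $d+1\le m\le 2^d$, the optimal order is $\min\{h,\,dh^2/\log_2(2m/d)\}$, and an explicit block method attains it. These orders hold up to universal constants. Finally, for subexponential $m$ and fixed $h$, we compute the exact limit of the optimal error as $d\to\infty$. It is asymptotic to $h/(4e)$ for small $h$, against $h/2$ for the simplex heuristic.

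**Keywords** two-stage stochastic programming · partition methods · conservative solution · complexity lower bounds

**Mathematics Subject Classification (2010)** 90C15 · 65D32

## 1 Introduction

The objective of a two-stage stochastic program contains an expectation that can rarely be computed exactly. When the recourse is convex in the uncertainty, this expectation can be enclosed between deterministic bounds. The upper bound has a special role, because the expected cost of a decision never exceeds the value it announces.

The classical approach divides the support into cells and applies the inequalities of Jensen and Edmundson–Madansky to each of them [12, 14]. In dimension $d$, the latter needs $2^d$ scenarios per rectangular cell. This cost led to bounds that need only $O(d)$ linear programs [3, 4, 9]. The recent survey [15] notes that the simplicial bounds among them are generally weaker.

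Gamboa, Valladão and Street [8] built their conservative partition refinement (CPR) method on these ideas. It minimizes the worst expected cost over all vertex distributions with the correct conditional means. For large $d$, they replace each cell by a circumscribed simplex, which makes the size of each cell's model linear in $d$. Their analysis concerns convergence and gives no rates. It leaves open whether the saving inside each cell is lost through the number of cells, and whether better splitting rules, cell shapes or scenarios could prevent that loss.

The closest complexity results count the total number $N$ of function evaluations. For bounded convex functions on the cube, the optimal integration error lies between $c_dN^{-2/d}$ and $CdN^{-2/d}$, with $c_d$ exponentially small [13], and a small fixed error requires exponentially many evaluations [11]. Dual quantization, which optimizes barycentric upper bounds, has a known sharp rate in each fixed dimension [16]. These results do not measure the effect of limiting the scenarios in a cell or of retaining only its mean. The loss from worst-case dependence is studied in [1], without partitioning.

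The objective of this study is to measure both effects sharply and uniformly in $d$. We assume uniform uncertainty on a cube and convex recourse with slopes in $[0,1]$. With $n$ cells and $h=n^{-1/d}$, our contributions on the worst-case error per coordinate are the following:

- A lower bound for every rectangular partition. The exact CPR bound has error of order $\min\{h,dh^2\}$, which the simplex heuristic already achieves on a uniform grid.
- The optimal trade-off between cells and scenarios. With $d+1\le m\le2^d$ scenarios per cell and arbitrary cells, the best order is $\min\{h,dh^2/\log_2(2m/d)\}$.
- A block method that attains this order without using any information about the instance.
- The exact limit of the optimal error as $d\to\infty$, for fixed $h$ and subexponential $m$. This limit does not depend on $m$.

Several tools come from elsewhere. We use Maurey's sampling argument [17], and the factor $\log(2m/d)$ is familiar from volume estimates for polytopes with few vertices [2, 6]. The function that describes the exact limit is the known absolute-error distortion–rate function of a uniform source [18, 19]. Product distance comes from coding for fading channels [5]. Random coding and rejection sampling are standard in information theory [7, 10]. We prove the versions that we need.

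Section 2 recalls the existing bounds, and Section 3 determines their worst-case error. Section 4 presents the block method and the optimal trade-off. Section 5 illustrates the effect on decisions, and Section 6 concludes. The proofs are in the Appendix.

## 2 Existing methods

### 2.1 Notation

We consider the problem

$$\min_{\mathbf x\in X}\ \mathbf c^T\mathbf x+\mathbb E[Q(\mathbf x,\xi)],\qquad Q(\mathbf x,\xi)=\min_{\mathbf y\ge0}\{\mathbf q^T\mathbf y:\mathbf W\mathbf y\ge\mathbf h(\xi)-\mathbf T(\xi)\mathbf x\},\tag{1}$$

where $\mathbf h$ and $\mathbf T$ are affine. Throughout, $d\ge2$ and $\xi$ is uniform on $\Xi=[0,1]^d$. Except in Section 5, we fix $\mathbf x$, drop it from the notation, and write $\mathbb EQ=\mathbb E[Q(\xi)]$. The unit vectors are $\mathbf e_i$, the Euclidean norm is $|\cdot|$, and positive parts are taken coordinatewise.

Let $\mathcal Q_d$ be the class of convex functions $Q:\mathbb R^d\to\mathbb R$ such that $0\le Q(z+t\mathbf e_i)-Q(z)\le t$ for all $z$, $i$ and $t\ge0$. The slope condition is equivalent to

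$$Q(z)\le Q(w)+\|(z-w)_+\|_1\qquad\text{for all }z,w.\tag{2}$$

This is the monotone setting of the simplex heuristic in [8], with normalized marginal costs. As in that heuristic, $Q$ may be evaluated outside $\Xi$.

A partition has at most $n$ measurable cells $\Xi^k$, with probabilities $p^k>0$ and conditional means $\bar\xi^k$. It is *rectangular* if $\Xi^k=\prod_i[a_i^k,b_i^k]$ up to boundaries. We always write

$$h=n^{-1/d}.$$

When $1/h$ is an integer, the *uniform grid* consists of $n$ cubes of side $h$. The *error* of an upper bound $U$ is $(U-\mathbb EQ)/d$.

### 2.2 Existing lower bound

Jensen's inequality gives the optimistic bound $L=\sum_kp^kQ(\bar\xi^k)\le\mathbb EQ$.

### 2.3 Existing upper bounds

For a rectangular partition, let $\mathcal D^k$ be the set of distributions on the vertices of $\Xi^k$ with mean $\bar\xi^k$. The exact CPR method uses the Gassmann–Ziemba bound [9] on each cell:

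$$U^{\rm box}=\sum_kp^k\max_{\delta\in\mathcal D^k}\mathbb E^\delta[Q].\tag{3}$$

Both the deterministic equivalent model and the column and constraint generation algorithm of [8] compute this bound.

Let $S^k=\sum_i(b_i^k-a_i^k)$. The simplex heuristic encloses $\Xi^k$ in the simplex with vertices $b^k$ and $b^k-S^k\mathbf e_i$, $i=1,\dots,d$. Here $b^k$ is a worst-case vertex of the cell. The resulting bound is

$$U^{\rm sim}=\sum_kp^k\Big[\frac12Q(b^k)+\sum_i\frac{b_i^k-a_i^k}{2S^k}\,Q(b^k-S^k\mathbf e_i)\Big].\tag{4}$$

The affine interpolant of $Q$ on the simplex majorizes $Q$ on the cell. Hence $\mathbb EQ\le U^{\rm box}\le U^{\rm sim}$.

## 3 Worst-case error of the existing upper bounds

### 3.1 The uniform grid

We first record what can be achieved without adaptive refinement. The estimate for $L$ is the elementary midpoint-rule bound.

**Proposition 1.** *On the uniform grid, every $Q\in\mathcal Q_d$ satisfies*

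$$\frac{\mathbb EQ-L}{d}\le\frac{h^2}{8},\qquad\frac{U^{\rm box}-\mathbb EQ}{d}\le\frac h4,\qquad\frac{U^{\rm sim}-\mathbb EQ}{d}\le\min\Big\{\frac h2,\frac{5dh^2}{8}\Big\}.$$

The proof is in Appendix A.

### 3.2 Arbitrary rectangular partitions

Define

$$\mathcal E_d^{\rm box}(n)=\sup_{Q\in\mathcal Q_d}\ \inf_{\mathcal P}\ \frac{U^{\rm box}-\mathbb EQ}{d},$$

where $\mathcal P$ ranges over rectangular partitions with at most $n$ cells. Define $\mathcal E_d^{\rm sim}(n)$ likewise. The partition is chosen after the function, so a lower bound on these quantities applies to every rectangular refinement rule, including the rule SAWPR of [8].

**Theorem 1.**

1.1 *There is a universal $c>0$ such that, for all $d\ge2$ and $n\ge1$,*

$$c\min\{h,dh^2\}\le\mathcal E_d^{\rm box}(n)\le\mathcal E_d^{\rm sim}(n)\le3\min\{h,dh^2\}.$$

1.2 *If $1/h$ is an integer, then*

$$\frac h4-\frac1{\sqrt{48d}}\le\mathcal E_d^{\rm box}(n)\le\frac h4,\qquad\frac h2-\frac1{2d}\le\mathcal E_d^{\rm sim}(n)\le\frac h2.$$

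*All the lower bounds hold already for polyhedral $Q$.*

The proof is in Appendix B. The instance for part 1.1 has exponentially many affine pieces. When $h\ge d^{-1/2}$, the function $(\sum_iz_i-d/2)_+$ already gives the stated order.

## 4 Proposed block method and the optimal trade-off

### 4.1 Schemes with $m$ scenarios per cell

We now remove the restrictions to rectangles and to worst-case weights. An *$(n,m)$-scheme* is a partition into at most $n$ measurable cells, together with a nonempty set $V^k\subset\mathbb R^d$ of at most $m$ scenarios for each cell. For a finite set $V$, let

$$Q_V(z)=\min_{\lambda\ge0,\ \sum_v\lambda_v=1}\Big\{\sum_{v\in V}\lambda_vQ(v)+\Big\|\Big(z-\sum_{v\in V}\lambda_vv\Big)_+\Big\|_1\Big\}.\tag{5}$$

The function $Q_V$ is convex, satisfies (2), and agrees with $Q$ on $V$. By convexity and (2), it majorizes every member of $\mathcal Q_d$ with those values. It is therefore the best upper estimate that the evaluations on $V$ can certify. We set

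$$U^V=\sum_kp^k\,\mathbb E[Q_{V^k}(\xi)\mid\xi\in\Xi^k],\qquad\mathcal E_d(n,m)=\sup_{Q\in\mathcal Q_d}\ \inf_{(n,m)\text{-schemes}}\frac{U^V-\mathbb EQ}{d}.$$

A lower bound on $\mathcal E_d(n,m)$ applies to every method that bounds each cell from at most $m$ values of $Q$ and membership in $\mathcal Q_d$. It does not cover methods that use further structure of the second-stage program.

### 4.2 The block method

The following method applies the Edmundson–Madansky construction to one block of coordinates at a time, on a stretched copy of the cell.

---

**Algorithm 1** The block method

**Require:** a uniform grid of side $h$, and a partition of $\{1,\dots,d\}$ into blocks $I_1,\dots,I_B$.

**Ensure:** an upper bound $U^{\rm blk}$ on $\mathbb EQ$.

1. For each cell $k$, block $I_j$ and sign vector $\omega\in\{-1,1\}^{I_j}$, form the scenario $\bar\xi^k+\frac{Bh}{2}\sum_{i\in I_j}\omega_i\mathbf e_i$.
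2. Give this scenario the probability $p^k2^{-|I_j|}/B$.
3. Return the expectation of $Q$ under these probabilities.

---

For $B=1$ this is the Edmundson–Madansky bound. For $B=d$ it uses $2d$ scenarios per cell. The scenarios and probabilities do not depend on $Q$, so minimizing the bound over $\mathbf x$ is an ordinary finite-scenario program.

**Proposition 2.** *Every $Q\in\mathcal Q_d$ satisfies*

$$0\le\frac{U^{\rm blk}-\mathbb EQ}{d}\le\min\Big\{\frac h4,\frac{Bh^2}{8}\Big\}.$$

**Theorem 2.** *Let $d\ge2$, $n\ge1$ and $d+1\le m\le2^d$, and put $r=d/\log_2(2m/d)$. There is a universal $c>0$ such that*

$$c\min\{h,rh^2\}\le\mathcal E_d(n,m)\le5\min\{h,rh^2\}.$$

*The upper bound is achieved on a uniform grid, by the simplex heuristic if $m<2d$ and by Algorithm 1 otherwise. The lower bound holds for the simple recourse function*

$$Q(z)=\frac1M\sum_{i=1}^d\sum_{j=1}^M\Big(z_i-\frac{j-1/2}{M}\Big)_+,\qquad M=\lceil161/h\rceil.\tag{6}$$

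The proofs are in Appendices A and C. In particular, the simplex heuristic is optimal up to a constant among all schemes with $O(d)$ scenarios per cell. Polynomially many scenarios gain at most a factor $O(\log d)$.

Theorems 1 and 2 also bound the number of cells. Take a common constant $c\le1$. A worst-case error of at most $\varepsilon$ requires

$$n\ge(c/\varepsilon)^d\tag{7}$$

for $U^{\rm box}$ whenever $\varepsilon\ge1/d$, and for $(n,m)$-schemes whenever $\varepsilon\ge1/r$. Indeed, if $h>\varepsilon/c$, the respective lower bound equals $ch>\varepsilon$.

By contrast, the Jensen and Edmundson–Madansky bounds need at most $\lceil(8\varepsilon)^{-1/2}\rceil^d$ cells. Up to a constant factor per coordinate, (7) is the square of this number.

### 4.3 Subexponentially many scenarios per cell

The constants $c$ above are small, and we have not optimized them. In high dimension, the exact constant can be found. The map $H(\alpha)=2\alpha e^{1-2\alpha}$ is an increasing bijection from $(0,1/2]$ onto $(0,1]$. Define the continuous function $D$ by

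$$D(H(\alpha))=\alpha(1-\alpha).$$

**Theorem 3.** *Let $n_d,m_d\ge1$ satisfy $n_d^{-1/d}\to h\in(0,1]$ and $\log m_d=o(d)$. Then*

$$\lim_{d\to\infty}\mathcal E_d(n_d,m_d)=\tfrac12D(h).$$

*Moreover, $\frac12D(h)\sim h/(4e)$ as $h\to0$.*

The proof is in Appendix D. In this limit, subexponentially many scenarios per cell do no better than one scenario $w$ combined with (2). The same accuracy is available from convex combinations alone. It suffices to use the $2d+1$ scenarios $w$ and $w\pm d\,\mathbf e_i$, with weights $(\pm(z_i-w_i))_+/d$ on the latter.

## 5 Illustrative study

The table lists the limiting worst-case errors as $d\to\infty$, for integer $1/h$. The first three rows are exact limits, and the last is an upper bound.

| Upper bound | Error | $h=1$ | $h=1/2$ | $h=1/10$ |
|---|---|---|---|---|
| Simplex heuristic, best rectangles | $h/2$ | 0.5 | 0.25 | 0.05 |
| Exact CPR bound, best rectangles | $h/4$ | 0.25 | 0.125 | 0.025 |
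| Best scheme with $\log m=o(d)$ | $D(h)/2$ | 0.125 | 0.0513 | 0.0094 |
| Edmundson–Madansky, uniform grid | $\le h^2/8$ | 0.125 | 0.0313 | 0.0013 |

These errors can affect the decision. For polyhedral $Q$ and $x\in[0,1]$, the function $xQ(\xi)$ is a recourse function of the form (1). Give $x$ the first-stage cost $-(\mathbb EQ+\gamma)$, where $\gamma>0$. A method that replaces $\mathbb EQ$ by a bound $U>\mathbb EQ+\gamma$ selects $x=0$ and loses $\gamma$.

For a concrete case, take $d=100$ and consider

$$\min_{0\le x\le1}\ -10x+\mathbb E\Big[\min\Big\{y\ge0:\ y\ge x\Big(\sum_i\xi_i-50\Big)\Big\}\Big].$$

By (9) in Appendix B, the optimal decision is $x=1$, with value below $-8.5$. The same estimate gives $U^{\rm sim}\ge U^{\rm box}\ge25n^{-1/100}$ per unit of $x$. Both versions of CPR therefore select $x=0$ on every rectangular partition with at most $10^{39}$ cells.

Algorithm 1 with one cell and ten blocks of size ten uses 10,240 scenarios. Its bound is at most $5\sqrt{10}/2<8$ per unit, so it selects $x=1$ and certifies a profit.

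## 6 Conclusions

For uniform uncertainty and convex recourse with bounded slopes, we determined the worst-case accuracy of the conservative bounds in [8]. The simplex heuristic cannot be improved by more than a constant factor with $O(d)$ scenarios per cell. The same is true of replacing it by the mean-based worst case over all vertices of rectangular cells. A better order becomes possible with more scenarios and with weights that use the distribution inside each cell, and the block method attains the optimal trade-off. These statements concern the worst case. Instances with low effective dimension or other special structure may need far fewer cells.

## 7 Appendix

### A Proof of Propositions 1 and 2

Let $C$ be the center of the grid cell that contains $\xi$.

*The Jensen bound.* A convex function on $[0,1]$ with slopes in $[0,1]$ is an affine function plus a mixture of functions $(t-u)_+$, of total mass at most one. The composite midpoint rule integrates each $(t-u)_+$ with error at most $h^2/8$. Replacing $\xi_i$ by $C_i$, one coordinate at a time, gives $\mathbb EQ-L\le dh^2/8$.

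*The box bound.* Under any $\delta\in\mathcal D^k$, each coordinate is at its upper endpoint with probability $1/2$. By (2), $U^{\rm box}\le L+dh/4\le\mathbb EQ+dh/4$.

*A smoothing estimate.* Put $G(t)=\mathbb E[Q(\xi+t)]$, so that $G\in\mathcal Q_d$. Let $\xi^{i,u}$ denote $\xi$ with coordinate $i$ replaced by $u$. Then

$$\partial_iG(t)=\mathbb E[Q(\xi^{i,1}+t)]-\mathbb E[Q(\xi^{i,0}+t)].$$

Increasing one coordinate of $t$ by $s$ increases each term by an amount in $[0,s]$. Thus $|\partial_iG(t)-\partial_iG(t')|\le\|t-t'\|_1$, and

$$G(t+z)\le G(t)+\nabla G(t)^Tz+\tfrac12\|z\|_1^2.\tag{8}$$

Both remaining bounds have the form $U=\mathbb E[Q(C+Z)]$, with $Z$ independent of $\xi$ and $\mathbb EZ=0$. Jensen's inequality on each cell gives $U-\mathbb EQ\le\mathbb E[G(Z)]-G(0)$.

*The simplex bound.* Here $Z=\frac h2\mathbf 1$ with probability $1/2$, and $Z=\frac h2\mathbf 1-dh\,\mathbf e_i$ with probability $1/(2d)$ for each $i$. Hence $\|Z_+\|_1\le dh/2$ and $\mathbb E\|Z\|_1^2\le\frac54d^2h^2$. Apply (2) and (8).

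*The block bound.* Here $Z=\frac{Bh}2\sum_{i\in I_J}\omega_i\mathbf e_i$, where $J$ is uniform and the signs are uniform and independent.

To prove validity, fix $z\in\Xi^k$ and give the independent signs the means $2(z_i-\bar\xi_i^k)/h$ instead. The scenario then has mean $z$, so its expected cost is at least $Q_{V^k}(z)\ge Q(z)$. Averaging over $z\in\Xi^k$ restores uniform independent signs. Therefore $\mathbb EQ\le U^V\le U^{\rm blk}$.

Since $\mathbb E|I_J|=d/B$, we have $\mathbb E\|Z_+\|_1=dh/4$, and (2) gives the first estimate. For the second, condition on $J$ and add the coordinates of $Z$ one at a time. By (8), each increases the expectation of $G$ by at most $B^2h^2/8$. The average total is at most $dBh^2/8$. ∎

### B Proof of Theorem 1

We need a function for which two affine pieces nearly tie at most points. The coordinatewise differences of their slopes must also have a large geometric mean, so that elongated cells cannot avoid the error.

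**Lemma 1.** *Let $\eta\in(0,1]$, $\theta=10^{-8}$ and $N=\lceil8(e/\eta)^d\rceil$. There are $N$ points in $\Xi$ and a set $\Omega\subset\Xi$ of measure at least $2/3$ with the following property. For $z\in\Omega$, the nearest point $\sigma$ and the second nearest point $\sigma'$ satisfy*

$$|z-\sigma'|^2-|z-\sigma|^2\le6\eta^2,\qquad\prod_i|\sigma_i-\sigma_i'|\ge(\theta\eta)^d.$$

**Proof of Lemma 1.** Draw the points independently and uniformly. By Fubini's theorem, it suffices to show that the conclusion fails with probability less than $1/3$ for each fixed $z$.

Let $F(t)=\operatorname{vol}\{y\in\Xi:|y-z|^2\le t\}$, a continuous function. The set $\{(y,t):y\in\Xi,\ |y-z|^2\le t\}$ is convex, so $\log F$ is concave by the Brunn–Minkowski inequality. Some cube of side $\eta$ inside $\Xi$ contains $z$, so $F(d\eta^2)\ge\eta^d$.

Choose $t_1<t_2<d\eta^2$ with $F(t_1)=1/(8N)$ and $F(t_2)=8/N\le e^{-d}\eta^d$. Concavity gives

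$$\frac{\log64}{t_2-t_1}\ge\frac{\log F(d\eta^2)-\log F(t_2)}{d\eta^2-t_2}\ge\frac1{\eta^2}.$$

Thus $t_2-t_1\le6\eta^2$. The conclusion holds unless one of the following events occurs.

(i) Some point has squared distance at most $t_1$ from $z$. This has probability at most $1/8$.

(ii) Fewer than two points have squared distance at most $t_2$ from $z$. Their number has mean $8$ and variance at most $8$, so this has probability at most $8/49$.

(iii) Two points within distance $\eta\sqrt d$ of $z$ have $\prod_i|\sigma_i-\sigma_i'|<(\theta\eta)^d$. Write them as $z+\eta y$ and $z+\eta y'$. For a given pair, the indicator of this event is at most

$$e^{d-(|y|^2+|y'|^2)/2}\prod_i\big(\theta/|y_i-y_i'|\big)^{1/2}.$$

The difference of two independent standard normal variables has density at most $1/2$, so its absolute moment of order $-1/2$ is at most $2$. The displayed function therefore has integral at most $(4\pi e\sqrt\theta)^d$ over $\mathbb R^{2d}$. Hence event (iii) has probability at most

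$$\tfrac12N^2\eta^{2d}(4\pi e\sqrt\theta)^d\le41(4\pi e^3\sqrt\theta)^d<0.03.$$

The three probabilities sum to less than $1/3$. ∎

**Proof of Theorem 1.**

**1.1** The grid of side $1/\lfloor n^{1/d}\rfloor\le2h$ has at most $n$ cells, so Proposition 1 gives the upper bound.

For the lower bound, apply Lemma 1 with $\eta=\min\{1,\theta dh/144\}$. Taking the maximum over its points, define

$$Q(z)=\max_\sigma\ell_\sigma(z),\qquad\ell_\sigma(z)=\sigma^Tz-\tfrac12|\sigma|^2=\tfrac12\big(|z|^2-|z-\sigma|^2\big).$$

Then $Q\in\mathcal Q_d$, and the maximum is attained at the nearest point.

Fix any rectangular partition with at most $n$ cells. For $z\in\Xi^k$, put $u_i(z)=\min\{z_i-a_i^k,\,b_i^k-z_i\}$. Let $\widehat Q(z)$ be the largest expectation of $Q$ over distributions on the vertices of that cell with mean $z$. On each cell, $\widehat Q$ is concave and majorizes $Q$. By Jensen's inequality, $U^{\rm box}\ge\mathbb E[\widehat Q(\xi)]$.

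For $z\in\Omega$, set $v_i=u_i(z)\operatorname{sign}(\sigma_i-\sigma_i')$. Both $z+v$ and $z-v$ belong to the cell of $z$. Therefore

$$\widehat Q(z)-Q(z)\ge\frac{\ell_\sigma(z+v)+\ell_{\sigma'}(z-v)}2-\ell_\sigma(z)\ge\frac12\Big(\sum_iu_i(z)|\sigma_i-\sigma_i'|-3\eta^2\Big).$$

Given the cell, the variables $u_i(\xi)$ are independent and uniform on $[0,(b_i^k-a_i^k)/2]$. Thus

$$\mathbb E\prod_iu_i(\xi)^{-1/2}=8^{d/2}\sum_k\sqrt{p^k}\le(8/h)^{d/2}.$$

By Markov's inequality, $\prod_iu_i(\xi)\ge(h/24)^d$ except with probability at most $3^{-d/2}\le1/3$. With probability at least $1/3$, this inequality holds and $\xi\in\Omega$. On that event, the arithmetic–geometric mean inequality gives $\sum_iu_i|\sigma_i-\sigma_i'|\ge\theta dh\eta/24$.

Since $\widehat Q\ge Q$ everywhere and $3\eta^2\le\theta dh\eta/48$, we conclude that

$$\frac{U^{\rm box}-\mathbb EQ}{d}\ge\frac{\theta h\eta}{288}\ge\frac{\theta^2}{288\cdot144}\min\{h,dh^2\}.$$

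**1.2** The upper bounds follow from Proposition 1. For any $n$ and any rectangular partition with at most $n$ cells, the arithmetic–geometric mean inequality and convexity give

$$\sum_kp^kS^k\ge d\sum_k(p^k)^{1+1/d}\ge dh.$$

Take $Q(z)=(\sum_iz_i-d/2)_+$. The distribution with equal masses at $a^k$ and $b^k$ lies in $\mathcal D^k$. Also $Q(a^k)\ge0$ and $Q(b^k)\ge\sum_i\bar\xi_i^k-d/2+S^k/2$. Averaging over the cells, and applying the Cauchy–Schwarz inequality to $\mathbb EQ$, yields

$$U^{\rm box}\ge\frac{dh}4,\qquad\mathbb EQ=\frac12\,\mathbb E\Big|\sum_i\xi_i-\frac d2\Big|\le\sqrt{\frac d{48}}.\tag{9}$$

For the simplex bound, take $Q(z)=\sum_i(z_i)_+$. Then $Q(b^k-S^k\mathbf e_i)\ge Q(b^k)-1$. The bracket in (4) is thus at least

$$Q(b^k)-\tfrac12=\mathbb E[Q(\xi)\mid\xi\in\Xi^k]+\tfrac12(S^k-1).$$

Averaging over the cells completes the proof. ∎

### C Proof of Theorem 2

The first lemma converts a scheme into an approximation of $\xi$ that takes few values.

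**Lemma 2.** *Let $\varphi$ be convex, constant on $(-\infty,0]$, and of slope one on $[1,\infty)$. Suppose that an $(n,m)$-scheme has error $\varepsilon$ for $Q(z)=\sum_i\varphi(z_i)$. Then there is a random vector $Y\in\Xi$ such that, with $w=\mathbb E[Y\mid\xi]$,*

$$d\varepsilon\ge\sum_i\mathbb E\big[\varphi(Y_i)+(\xi_i-w_i)_+-\varphi(\xi_i)\big].\tag{10}$$

*For each integer $s\ge1$, there is also a random vector $\hat\xi\in\Xi$ that takes at most $n\binom{m+s-1}{s}$ values and satisfies $\mathbb E|\hat\xi-w|^2=\mathbb E|Y-w|^2/s$.*

**Proof of Lemma 2.** Choose a measurable minimizer $\lambda(\xi)$ in (5) for the scenarios of the cell containing $\xi$. Draw a scenario $Y'$ with these probabilities, and let $Y$ be its coordinatewise projection onto $[0,1]$. Then $\varphi(Y_i')=\varphi(Y_i)+(Y_i'-1)_+$ and $Y_i'\le Y_i+(Y_i'-1)_+$. The latter inequality implies

$$\mathbb E[(Y_i'-1)_+\mid\xi]+\big(\xi_i-\mathbb E[Y_i'\mid\xi]\big)_+\ge(\xi_i-w_i)_+.$$

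Substitution in (5) proves (10).

Let $\hat\xi$ be the average of $s$ copies of $Y$ that are conditionally independent given $\xi$. The variance identity follows from this independence. The value of $\hat\xi$ is determined by the cell and by a multiset of $s$ of its scenarios, which gives the count. ∎

The second lemma limits the accuracy of such an approximation. Let $g(t)=\int_0^t\min\{u,1-u\}\,du$ for $t\in[0,1]$.

**Lemma 3.** *Let $\hat\xi\in\Xi$ take at most $A$ values. If $\int_0^1e^{-\psi(t,w)}dt\le1$ for every $w\in[0,1]$, then*

$$\frac1d\sum_i\mathbb E[\psi(\xi_i,\hat\xi_i)]\ge\log A^{-1/d}.\tag{11}$$

*In particular,*

$$\frac1d\sum_i\mathbb E|g(\xi_i)-g(\hat\xi_i)|\ge\frac{A^{-1/d}}{4e^2}.\tag{12}$$

**Proof of Lemma 3.** Summing over the possible values of $\hat\xi$ gives $\mathbb E\exp(-\sum_i\psi(\xi_i,\hat\xi_i))\le A$. Jensen's inequality gives (11).

For (12), take $\tau=A^{-1/d}/(4e^2)$ and

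$$\psi(t,w)=|g(t)-g(w)|/\tau+\log\big(2\tau/g'(t)\big).$$

The substitution $u=g(t)$ verifies the integral condition. Since $\mathbb E\log g'(\xi_i)=-1-\log2$, inequality (11) bounds the left side of (12) from below by $\tau\big(\log(A^{-1/d}/(4\tau))-1\big)=\tau$. ∎

**Proof of Theorem 2.** The assumptions imply $1\le r<d$.

*Upper bound.* Use the grid of side $1/\lfloor n^{1/d}\rfloor\le2h$. If $m<2d$, then $r>d/2$. The simplex scenarios satisfy $U^V\le U^{\rm sim}$, so Proposition 1 gives the claim.

If $m\ge2d$, put $t=\lfloor\log_2(m/d)\rfloor\ge1$ and use $B=\lceil d/t\rceil$ blocks of size at most $t$. There are at most $d2^t\le m$ scenarios per cell. Since $\log_2(2m/d)\le3t$, we have $B\le2d/t\le6r$. Proposition 2 gives the claim.

*Lower bound.* First let $\varphi(t)=t^2/2$ on $[0,1]$, extended as in Lemma 2. Consider any scheme, with error $\varepsilon$. For $t,w\in[0,1]$,

$$\frac{w^2-t^2}2+(t-w)_+=\begin{cases}\int_t^wu\,du,&w\ge t,\\[2pt] \int_w^t(1-u)\,du,&w<t.\end{cases}$$

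In both cases this is at least $|g(t)-g(w)|$. Therefore (10) gives

$$d\varepsilon\ge\tfrac12\mathbb E|Y-w|^2+\sum_i\mathbb E|g(\xi_i)-g(w_i)|.$$

Take $s=\lfloor r\rfloor\ge r/2$ in Lemma 2. Then $\mathbb E\|\hat\xi-w\|_1/d\le\sqrt{2\varepsilon/s}\le2\sqrt{\varepsilon/r}$. As $g$ is $\frac12$-Lipschitz,

$$\frac1d\sum_i\mathbb E|g(\xi_i)-g(\hat\xi_i)|\le\varepsilon+\sqrt{\varepsilon/r}.$$

Put $\ell=\log_2(2m/d)=d/r$. The function $s\mapsto(2em/s)^s$ increases for $s\le2m$, and $e\ell\le e^\ell$. Hence

$$\binom{m+s-1}s\le\Big(\frac{2em}s\Big)^s\le\Big(\frac{2em}r\Big)^r=(e\ell2^\ell)^r\le(2e)^d.$$

Now (12), with $A=n(2e)^d$, yields

$$\varepsilon+\sqrt{\varepsilon/r}\ge\frac h{8e^3}\ge\frac h{161}.$$

One of the two terms is at least $h/322$, so $\varepsilon\ge322^{-2}\min\{h,rh^2\}$.

Finally, (6) replaces $\varphi$ by the maximum of its tangents at $0,1/M,\dots,1$. At every point of $\mathbb R$, this lowers $\varphi$ by an amount in $[0,1/(8M^2)]$. By (5), the error of any scheme decreases by at most $1/(8M^2)\le\frac12\,322^{-2}h^2$. Since $h^2\le\min\{h,rh^2\}$, the theorem holds with $c=\frac12\,322^{-2}$. ∎

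### D Proof of Theorem 3

We first describe the optimal reproduction of a uniform variable under absolute error (see [18, 19]). Fix $\alpha\in(0,1/2]$. Let $\bar t$ be the projection of $t$ onto $[\alpha,1-\alpha]$, and let $\nu$ be its law when $t$ is uniform on $[0,1]$. Thus $\nu$ is Lebesgue measure on that interval plus a mass $\alpha$ at each end.

For $w\in[\alpha,1-\alpha]$, direct integration gives

$$\int e^{-|v-w|/\alpha}\,\nu(dv)=2\alpha,\tag{13}$$

$$\int|v-w|\,e^{-|v-w|/\alpha}\,\nu(dv)=\alpha^2\big(2-e^{-(w-\alpha)/\alpha}-e^{-(1-\alpha-w)/\alpha}\big).\tag{14}$$

Put $\kappa(t,w)=e^{-|\bar t-w|/\alpha}/(2\alpha)$. By (13), $\kappa(t,w)\,dt\,\nu(dw)$ is a probability law whose marginals are the uniform law and $\nu$.

Averaging (14) over $w\sim\nu$, and using (13) at the two endpoints, gives $\mathbb E|\bar t-w|=\alpha(1-2\alpha)$ under this law. Also $|t-w|=|t-\bar t|+|\bar t-w|$ and $\mathbb E|t-\bar t|=\alpha^2$. Consequently,

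$$\mathbb E|t-w|=\alpha(1-\alpha),\qquad\mathbb E\log\kappa(t,w)=-\log H(\alpha).\tag{15}$$

**Lemma 4.** *If $\hat\xi\in\Xi$ takes at most $A$ values, then $\mathbb E\|\xi-\hat\xi\|_1\ge d\,D(A^{-1/d})$.*

**Proof of Lemma 4.** Choose $\alpha$ with $H(\alpha)=A^{-1/d}$, and set

$$\psi(t,w)=\big(|t-w|-|t-\bar t|\big)/\alpha+\log(2\alpha).$$

For $w\in[\alpha,1-\alpha]$, we have $e^{-\psi}=\kappa$, whose integral over $t$ is one. For $w=\alpha(1-\tau)$ with $\tau\in[0,1]$, integrate separately over $[0,w]$, $[w,\alpha]$ and $[\alpha,1]$. This gives

$$\int_0^1e^{-\psi(t,w)}dt=\tfrac12\big[(1-\tau)e^\tau+\sinh\tau+e^{-\tau}\big].$$

The right side equals one at $\tau=0$ and has derivative $\frac12(\sinh\tau-\tau e^\tau)\le0$. The case $w>1-\alpha$ is symmetric. Thus (11) applies, and

$$\frac1d\,\mathbb E\|\xi-\hat\xi\|_1\ge\alpha^2+\alpha\log\frac{H(\alpha)}{2\alpha}=\alpha(1-\alpha).\qquad∎$$

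**Proof of Theorem 3.**

*Lower bound.* Apply Lemma 2 to $\varphi(t)=\frac12\big(t_++(t-1)_+\big)$. Since $\varphi(t)=t/2$ on $[0,1]$, inequality (10) becomes $d\varepsilon\ge\frac12\mathbb E\|\xi-w\|_1$.

Each $Y_i$ has conditional variance at most $1/4$, so $\mathbb E\|\hat\xi-w\|_1\le d/(2\sqrt s)$. The vector $\hat\xi$ takes at most $n_dm_d^s$ values. Lemma 4 gives

$$\mathcal E_d(n_d,m_d)\ge\frac12D\big(n_d^{-1/d}m_d^{-s/d}\big)-\frac1{4\sqrt s}.$$

Let $d\to\infty$, and then let $s\to\infty$.

*Upper bound.* It suffices to use one scenario per cell. Fix $Q\in\mathcal Q_d$ and define

$$\Delta(z,w)=Q(w)+\|(z-w)_+\|_1-Q(z).$$

By (2), $0\le\Delta\le d$ on $\Xi\times\Xi$. Given points $w^1,\dots,w^n$, assign each $z$ to an index that minimizes $\Delta(z,w^j)$. This defines an $(n,1)$-scheme with error $\mathbb E[\min_j\Delta(\xi,w^j)]/d$.

If $h=1$, the center of $\Xi$ alone gives error at most $1/8=D(1)/2$. Suppose then that $h<1$, and fix $\alpha$ with $h<H(\alpha)<1$. Let $(\xi,w^\circ)$ have independent coordinate pairs with law $\kappa(t,w)\,dt\,\nu(dw)$.

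Every convex $f$ satisfies $f(\alpha)+f(1-\alpha)\le f(t)+f(1-t)$ for $t\in[0,\alpha]$. Hence $\int f\,d\nu\le\int_0^1f$. Applying this to one coordinate at a time gives $\mathbb E[Q(w^\circ)]\le\mathbb EQ$. Since $\xi$ and $w^\circ$ have the same mean, (15) implies

$$\mathbb E[\Delta(\xi,w^\circ)]\le\tfrac12\mathbb E\|\xi-w^\circ\|_1=\tfrac d2\alpha(1-\alpha).\tag{16}$$

We now imitate $w^\circ$ with $n=n_d$ points. Put $K(z,w)=\prod_i\kappa(z_i,w_i)$ and $T=n/d$, which exceeds one for large $d$. Draw $w^1,\dots,w^n$ independently from $\nu^{\otimes d}$, independently of $\xi$. Accept each $w^j$ independently with probability $K(\xi,w^j)/T$ if $K(\xi,w^j)\le T$, and reject it otherwise. Let $w^*$ be the first accepted point, or $w^1$ if none is accepted.

Condition on $\xi=z$, and let $\beta=\mathbb P(K(z,w^\circ)\le T\mid\xi=z)$. Each point is accepted with probability $\beta/T$. By convexity in $\beta$, the probability of no acceptance satisfies

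$$(1-\beta/T)^n\le1-\beta+e^{-d}.$$

Given an acceptance, $w^*$ has the law of $w^\circ$ conditioned on $K\le T$. That law is within total variation distance $1-\beta$ of the law of $w^\circ$ given $\xi=z$. The laws of $(\xi,w^*)$ and $(\xi,w^\circ)$ are therefore within distance

$$\rho_d=2\,\mathbb P\big(K(\xi,w^\circ)>T\big)+e^{-d}.$$

By (15) and the law of large numbers, $d^{-1}\log K(\xi,w^\circ)\to-\log H(\alpha)$ in probability. On the other hand, $d^{-1}\log T\to-\log h>-\log H(\alpha)$. Thus $\rho_d\to0$, and $\rho_d$ does not depend on $Q$.

By (16) and $0\le\Delta\le d$, some realization of $w^1,\dots,w^n$ has error at most $\frac12\alpha(1-\alpha)+\rho_d$. Let $d\to\infty$, and then let $H(\alpha)\downarrow h$.

Finally, $H(\alpha)\sim2e\alpha$ as $\alpha\to0$, so $\frac12D(h)\sim h/(4e)$. ∎
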